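# When is a mechanical control system with a linear input-output map linear?

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a mechanical control system with configuration outputs, whose input-output map at an equilibrium is exactly linear, must be linear in suitable local configuration coordinates. Among controllable and observable linear approximations, we determine exactly those that force a positive answer. For general mechanical systems they form a short list. For Lagrangian systems with arbitrary positional control forces, they are those whose stiffness is definite on the directions that are neither actuated nor measured. Each of the other Lagrangian ones shares its input-output map with a Lagrangian system whose inertia metric is curved. For Lagrangian systems with closed control forces we can also drop observability: the observed dynamics splits off as a linear system on a Euclidean factor if the Ricci curvature is nonnegative, or if the system is analytic and the metric is complete.

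## 1 Introduction

In this paper, we ask whether the nonlinearity of a mechanical control system can be invisible from its inputs and outputs. The question comes from the work of Nowicki and Respondek [1] on mechanical input-output linearization and decoupling, the MIOLD-problem. That problem asks for two things. One is a feedback that keeps the system mechanical and makes its input-output relation linear and decoupled. The other is a system of configuration coordinates in which the observed dynamics is linear. An input-output experiment does not see coordinates, which leads to the following questions.

- **Q1.** If a mechanical system has a linear input-output map, is it linear in some configuration coordinates?
- **Q2.** How does the answer change if the system is Lagrangian?
- **Q3.** Which properties of the inertia metric exclude a hidden nonlinearity, even when part of the dynamics is unobserved?
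- **Q4.** Can solvability of the MIOLD-problem be expressed through the behaviour of the closed loop?

A minimal realization of an input-output map is unique up to a diffeomorphism of the state space [2]. For Hamiltonian systems with their natural outputs, this diffeomorphism is symplectic [3]; see [4] for the related linearization problem and [5] for gradient systems. It may, however, mix configurations with velocities.

The closest work is that of Ricardo and Respondek. They proved that the mechanical structure of a geodesically accessible system is unique [6, 7]. They also characterized linearizability by mechanical diffeomorphisms and distinguished it from linearizability by arbitrary ones [8]; see also [9], and [10, 11] for feedback versions. The uniqueness theorem does not cover the underactuated systems of our Theorems 1 and 2, because the symmetric products of their control vector fields vanish. The linearizability criteria test a given nonlinear model. We determine instead, from the linear approximation alone, whether a nonlinear model with the same behaviour can exist.

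Section 2 states the problem and Section 3 describes the Lagrangian class. Section 4 answers Q1–Q3 in Theorems 1–3. It also answers Q4, at an equilibrium and in the absence of unobserved dynamics. Section 5 contains examples. Two lemmas are proved in the Appendix.

## 2 Problem formulation

Consider a smooth mechanical control system with $n$ degrees of freedom and finitely many outputs,

$$
\dot x=v,\qquad \dot v=-v^T\Gamma(x)v+e(x)+\sum_{r=1}^m g_r(x)u_r,\qquad y=h(x). \tag{MSO}
$$

Here $x\in Q$, and $\Gamma$ collects the Christoffel symbols of a symmetric connection $\nabla$. We write the system as $\dot z=F(z)+\sum G_r(z)u_r$, with $z=(x,v)$. Unless stated otherwise, we work near a point $x_0=0$ at which $e(0)=0$ and $h(0)=0$. The linear approximation at $z=0$ is

$$
\dot\xi=\eta,\qquad \dot\eta=A\xi+Bu,\qquad y=C\xi, \tag{$\Lambda$}
$$

where $A=De(0)$, $C=Dh(0)$, and $B$ has columns $b_r=g_r(0)$. We call $\Lambda$ *minimal* if $(A,B)$ is controllable and $(C,A)$ is observable.

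**Definition 1.** The system (MSO) has *linear response* if there are $t_*,\varepsilon>0$ with the following property. Started at the zero state, (MSO) and $\Lambda$ produce the same output on $[0,t_*]$ for every piecewise continuous control with $\sup|u|<\varepsilon$.

The system is *mechanically linear* if a local diffeomorphism $(x,v)\mapsto(\phi(x),D\phi(x)v)$, with $\phi(0)=0$, transforms it into $\Lambda$.

The input-output map of $\Lambda$ is the differential at $u=0$ of that of (MSO). Linear response therefore just means that small inputs obey the superposition principle.

**Definition 2.** A minimal system $\Lambda$ is *rigid* if every (MSO) with linear approximation $\Lambda$ and linear response is mechanically linear.

By the *degree* of a function on $TQ$ we mean its degree as a polynomial in $v$. The operator $L_F$ maps a homogeneous polynomial of degree $j$ to a sum of homogeneous polynomials of degrees $j+1$ and $j-1$. Hence $L_F^jh$ has degree at most $j$ and the parity of $j$. For a function $f$ on $Q$,

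$$
L_F^2f=\nabla df(v,v)+L_ef. \tag{1}
$$

An identity between polynomials in $v$ that holds near $z=0$ holds for all $x$ near $0$ and all $v$. We use this without further comment.

We recall the main result of [1]. A *mechanical feedback* has the form $u=v^T\gamma(x)v+\alpha(x)+\beta(x)\tilde u$, with $\beta$ invertible. For a system with $m$ outputs, the MIOLD-problem asks for such a feedback and for configuration coordinates that include functions $\tilde x^j_\ell$, $1\le j\le\nu_\ell$, satisfying

$$
y_\ell=\tilde x_\ell^1,\qquad \ddot{\tilde x}^j_\ell=\tilde x_\ell^{j+1}\quad(j<\nu_\ell),\qquad \ddot{\tilde x}_\ell^{\nu_\ell}=\tilde u_\ell .
$$

By [1, Theorem 1], the problem is locally solvable if and only if:

- **(MR1)** the system $\dot x=e+\sum g_ru_r$, $y=h(x)$, has a vector relative degree $(\nu_1,\dots,\nu_m)$, called the *relative half-degree* of (MSO);
- **(MR2)** $\nabla(dL_e^qh_\ell)=0$ for $1\le\ell\le m$ and $0\le q\le\nu_\ell-2$.

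The next example shows that (MR2) can fail for a Lagrangian system whose input-output relation is already linear.

**Example 1.** Put $\sigma=x_1+x_3$ and consider, for $\sigma>-1$, the Lagrangian

$$
\mathcal L=\frac{\dot x_1^2+\dot x_3^2}{2}+\frac{\dot x_2^2}{2(1+\sigma)}-x_2\sigma .
$$

A force $u$ acts on $x_3$, and $y=x_1$. With $p=\dot x_2/(1+\sigma)$ and $w=x_2+p^2/2$, the equations of motion give

$$
\ddot x_1=-w,\qquad \ddot x_3=-w+u,\qquad \dot w=p,\qquad \dot p=-\sigma .
$$

Thus $y^{(6)}-2\ddot y=u$, and the mechanical feedback $u=2w+\tilde u$ yields $y^{(6)}=\tilde u$. The relative half-degree at the origin is $3$. Nevertheless $\nabla dh(v,v)=-p^2/2$, so the MIOLD-problem is not solvable.

## 3 Lagrangian control systems

We call (MSO) *Lagrangian* if it is given by

$$
\frac{d}{dt}\frac{\partial\mathcal L}{\partial v}-\frac{\partial\mathcal L}{\partial x}=\sum_{r=1}^m\tau_r(x)u_r,\qquad \mathcal L=\tfrac12v^TM(x)v-V(x),
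$$

where $M$ is a Riemannian metric [12]. The control forces $\tau_r$ are arbitrary one-forms on $Q$ and need not be closed.

Put $p=M(x)v$, $\omega=\sum dx^i\wedge dp_i$ and $H=\frac12p^TM^{-1}p+V$. Then

$$
i_F\omega=dH,\qquad i_{G_r}\omega=-\tau_r,\qquad L_F\omega=0,\qquad L_{G_r}\omega=-d\tau_r. \tag{2}
$$

We normalize $V(0)=0$ and choose coordinates with $M(0)=I$. Then $A=-K$, where $K=D^2V(0)$ is the symmetric *stiffness matrix*, and $\tau_r(0)=b_r^T$. We call $(K,B,C)$ the *Lagrangian linear approximation*. Its *hidden subspace* is

$$
W=\ker B^T\cap\ker C .
$$

Intrinsically, $W\subset T_{x_0}Q$ is the common kernel of all $\tau_r$ and all $dh_\ell$, and $K$ is the Hessian of $V$ at its critical point $x_0$.

**Definition 3.** A minimal triple $(K,B,C)$ is *L-rigid* if every Lagrangian system with this Lagrangian linear approximation and with linear response is mechanically linear.

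## 4 Main results

We need two lemmas, both proved in the Appendix. The first is a local form of the uniqueness of minimal realizations [2], which also records the dependence on $v$.

**Lemma 1.** *Assume that (MSO) has linear response and that $(A,B)$ is controllable.*

*(i) There is a local diffeomorphism $\Psi=(\xi,\eta)$, with $\Psi(0)=0$ and $D\Psi(0)=I$, such that on one neighbourhood of $z=0$ and for all $j\ge0$,*

$$
L_F^{2j}h=CA^j\xi,\qquad L_F^{2j+1}h=CA^j\eta,\qquad L_{G_r}L_F^jh=\mathrm{const}. \tag{3}
$$

*(ii) If $\Lambda$ is minimal, then $\Psi$ is the unique local diffeomorphism transforming (MSO) into $\Lambda$. The function $\xi$ is an even polynomial in $v$, and $\eta$ is an odd one. The system is mechanically linear if and only if $\xi$ does not depend on $v$.*

The second lemma says that linearizing coordinates of a Lagrangian system are automatically canonical, and that its control forces are then automatically closed. Let $R$ denote both maps $(x,v)\mapsto(x,-v)$ and $(\xi,\eta)\mapsto(\xi,-\eta)$.

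**Lemma 2.** *Consider a Lagrangian system with $(K,B)$ controllable. Let $\Psi=(\xi,\eta)$ be a local diffeomorphism with $\Psi(0)=0$, $D\Psi(0)=I$ and $\Psi\circ R=R\circ\Psi$, which transforms $F$ and the $G_r$ into the vector fields of $\Lambda$. Then, near $z=0$,*

$$
\omega=\sum_i d\xi^i\wedge d\eta^i,\qquad 2H=|\eta|^2+\xi^TK\xi,\qquad \tau_r=d(b_r^T\xi). \tag{4}
$$

### 4.1 General mechanical systems

**Theorem 1.** *A minimal system $\Lambda$ is rigid if and only if one of the following holds:*

- **(R1)** *$\operatorname{rank}B=n$;*
- **(R2)** *$\operatorname{rank}C=n$;*
- **(R3)** *$\operatorname{rank}B=\operatorname{rank}C=n-1$, $\theta a\ne0$ and $\theta Aa\neq0$, where $a$ spans $\ker C$ and the row vector $\theta$ spans the left kernel of $B$.*

**Remark 1.** For a system with $n-1$ inputs and $n-1$ outputs, (R3) says that $CB$ is invertible and that the two transmission zeros are different from $0$.

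*Proof. Necessity.* Assume that (R1)–(R3) all fail. Then $\ker C$ and the left kernel of $B$ are both nonzero.

*Case 1: there are nonzero $a,\theta$ with $Ca=0$, $\theta B=0$ and $\theta Aa=0$.* This always happens if one of the two kernels has dimension at least $2$. We use the substitution $\xi=x+\frac12(\theta\eta)^2a$, which extends an example with two degrees of freedom due to Respondek and Ricardo. It turns $\Lambda$ into

$$
\dot x=N(x)\eta,\qquad \dot\eta=Ax+\tfrac12(\theta\eta)^2Aa+Bu,\qquad y=Cx,
$$

where $N(x)=I-(\theta Ax)\,a\theta$. In the coordinates $x$ and $v=N(x)\eta$, this system has the form (MSO). The change of variables is tangent to the identity, so the system has linear approximation $\Lambda$ and linear response. Since $\xi$ depends on $v$, Lemma 1(ii) shows that it is not mechanically linear.

*Case 2: there is no such pair.* Then both ranks equal $n-1$ and $\theta Aa\ne0$. Since (R3) fails, $\theta a=0$. Hence $w=\theta\xi$ is a linear combination of the outputs, while $\chi=\theta A\xi$ is not. Complete $w$ to a basis $(w,y')$ of the span of the outputs. In the coordinates $(w,y',\chi)$, the system $\Lambda$ reads

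$$
\ddot w=\chi,\qquad \ddot y'=l_1(w,y',\chi,u),\qquad \ddot\chi=l_2(w,y',\chi,u),
$$

with $l_1,l_2$ linear. Substitute

$$
w=s+\tfrac12s^2,\quad \dot w=(1+s)\dot s,\quad \chi=(1+s)q+\dot s^2,\quad \dot\chi=(1+s)\dot q+3q\dot s .
$$

This change of variables is tangent to the identity and gives

$$
\ddot s=q,\qquad \ddot y'=l_1,\qquad (1+s)\ddot q=l_2-4\dot s\dot q-3q^2 .
$$

This is a system (MSO) with configurations $(s,y',q)$, whose outputs depend on $(s,y')$ only. It has linear response, and it is not mechanically linear because $\chi$ depends on $\dot s$.

*Sufficiency.* Let (MSO) have linear response, and take $\xi,\eta$ from Lemma 1. Under (R1), the $G_r$ span the vertical directions and $L_{G_r}\xi=0$. Under (R2), the equation $h(x)=C\xi$ determines $\xi$. In both cases $\xi$ does not depend on $v$.

Assume (R3). Discard redundant outputs, normalize $\theta a=1$, and put $w=\theta\xi$ and $\pi=\theta\eta$. In the coordinates $(y,\dot y,w,\pi)$ we have

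$$
\ddot y=A_1y+cw+CBu,\qquad \dot w=\pi,\qquad \dot\pi=\lambda w+\beta y .
$$

Here $\lambda=\theta Aa\ne0$ and $\operatorname{rank}CB=n-1$. Observability gives $c\ne0$, and controllability gives $\beta\ne0$. We must show that $w$ does not depend on $v$. The first equation shows that $w$ has degree at most $2$.

Each $\partial/\partial\dot y_i$ is a constant combination of the $G_r$, so it lowers the degree of a homogeneous polynomial by one. Each $\partial/\partial y_i=-[F,\partial/\partial\dot y_i]$ preserves that degree, because vertical lifts commute. These vector fields annihilate $w$ and $\pi$, and hence annihilate each of their homogeneous components. Near $0$, those components are therefore functions of $(w,\pi)$.

Let $s$ be the component of degree $0$ of $w$, and let $q$ be the component of degree $1$ of $\pi$. They have the same differentials at $0$ as $w$ and $\pi$, so they are coordinates on the $(w,\pi)$-plane. On functions of $(s,q)$, the Euler operator $\sum v^i\partial/\partial v^i$ acts as $q\,\partial/\partial q$. Consequently

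$$
w=s+\alpha(s)q^2,\qquad \pi=q+(\text{higher odd powers of }q),
$$

with coefficients depending on $s$.

Put $F_0=\pi\partial_w+\lambda w\partial_\pi$ and $F_1=\partial_\pi$. The function $L_Fs=L_{F_0}s+(\beta y)L_{F_1}s$ is homogeneous of degree $1$. Since $\beta y$ has degree $0$ and is functionally independent of $(s,q)$, it follows that $L_{F_i}s=f_i(s)q$ for $i=0,1$.

Let $J=w_s\pi_q-w_q\pi_s$. Inverting the Jacobi matrix of $(w,\pi)$ with respect to $(s,q)$ gives

$$
Jf_1(s)q=-2\alpha(s)q,\qquad Jf_0(s)q=\tfrac12\,\partial_q(\pi^2-\lambda w^2).
$$

Suppose that $\alpha(s)\ne0$ for some small $s$, and fix that $s$. By the first identity, $J$ does not depend on $q$. By the second, $\pi^2-\lambda w^2$ has degree at most $2$ in $q$. This is impossible, because $\lambda w^2$ has degree $4$ while the degree of $\pi^2$ is congruent to $2$ modulo $4$. Hence $\alpha=0$. ∎

### 4.2 Lagrangian systems

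In the Lagrangian class, rigidity is decided by a sign condition.

**Theorem 2.** *A minimal triple $(K,B,C)$ is L-rigid if and only if*

- **(LR)** *$a^TKa\neq0$ for every nonzero $a\in W$.*

*Equivalently, $W=0$ or the stiffness is positive or negative definite on $W$. If (LR) fails, there is a Lagrangian system with Lagrangian linear approximation $(K,B,C)$ and linear response whose metric has nonzero curvature at $x_0$.*

**Remark 2.** Condition (LR) holds, for any actuators and sensors, at a nondegenerate minimum of $V$. This case can be recognized from the transfer matrix: all its poles are nonzero and imaginary. In the collocated case $C=B^T$, condition (LR) says that the transmission zeros are nonzero and are either all imaginary or all real.

*Proof. Necessity.* Let $\varphi$ be a cubic form on $\mathbb R^n$ whose gradient $\varphi'$ satisfies

$$
\varphi'(p)\in W,\qquad \varphi'(p)^TK\varphi'(p)=0\qquad\text{for all }p. \tag{5}
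$$

Define

$$
H_\varphi=\tfrac12|p|^2+x^TK\varphi'(p)+\tfrac12x^TKx,\qquad \tau_r=b_r^Tdx,\qquad h=Cx. \tag{6}
$$

The first two terms of $H_\varphi$ form a quadratic form in $p$, which is positive definite for small $x$. So (6) is a Lagrangian system with Lagrangian linear approximation $(K,B,C)$.

The transformation $\xi=x+\varphi'(p)$, $\eta=p$ is canonical. By (5),

$$
H_\varphi-u^TB^Tx=\tfrac12|\eta|^2+\tfrac12\xi^TK\xi-u^TB^T\xi,\qquad Cx=C\xi .
$$

It therefore transforms (6) into $\Lambda$, and (6) has linear response. By Lemma 1(ii), the system (6) is mechanically linear only if $\varphi=0$.

If (LR) fails, take a unit vector $a\in W$ with $a^TKa=0$. Then $\varphi=(a^Tp)^3/6$ satisfies (5), so the triple is not L-rigid.

To find the curvature of this system, note that $\varkappa=|Ka|\ne0$, since $Ka=0$ and $B^Ta=0$ would contradict controllability. Complete $s=a^Tx$ and $\rho=(Ka)^Tx/\varkappa$ to orthonormal coordinates. The metric becomes the product of a Euclidean metric and

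$$
d\rho^2+\frac{ds^2}{1+\varkappa\rho},
$$

whose Gaussian curvature is $-\frac34\varkappa^2(1+\varkappa\rho)^{-2}$.

*Sufficiency.* Consider a Lagrangian system with linear response. By Lemma 1(ii), $\Psi$ commutes with $R$, so (4) holds. In particular $B^T\xi$ depends on $x$ only, and so does $C\xi=h$. Hence

$$
\text{every homogeneous component of }\xi\text{ of positive degree takes its values in }W. \tag{7}
$$

Fix $(x,v)$ and restrict all functions to the line $t\mapsto(x,tv)$. Suppose that $\xi$ has degree $2j\ge2$ in $t$. Its leading coefficient is a nonzero vector of $W$, so by (LR) the polynomial $\xi^TK\xi$ has degree exactly $4j$.

Since $\eta$ is odd, $|\eta|^2$ is zero or has degree congruent to $2$ modulo $4$. The two leading terms cannot cancel. By (4), $H$ then has degree at least $4$, whereas the energy is quadratic in $v$. Thus $\xi$ does not depend on $v$, and Lemma 1(ii) completes the proof. ∎

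In two situations, the family (6) contains all systems with linear response.

**Proposition 1.** *Let $(K,B,C)$ be minimal. Assume that $K$ is semidefinite on $W$, or that no nonzero $a\in W$ satisfies $Ka\in W$. Then every Lagrangian system with this Lagrangian linear approximation and with linear response has, in suitable local configuration coordinates, the form (6) for exactly one cubic form $\varphi$ satisfying (5).*

*Proof.* Write $\xi=\xi_W+\xi_\perp$ according to $\mathbb R^n=W\oplus W^\perp$. Statement (7) did not use (LR), so $\xi_\perp$ has degree $0$. Hence $(K\xi)_\perp=-L_F^2\xi_\perp$ has degree at most $2$.

We first show that $\xi$ has degree at most $2$. Under the second assumption this is immediate, because any value $a$ of a higher component satisfies $a\in W$ and $Ka\in W$.

Under the first assumption, we use that

$$
|\eta|^2+\xi_W^TK\xi_W=2H-2\xi_\perp^T(K\xi)_\perp+\xi_\perp^TK\xi_\perp
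$$

has degree at most $2$. On each line $t\mapsto(x,tv)$, the term $\xi_W^TK\xi_W$ is, up to sign, a sum of squares of even polynomials. It is thus zero or of degree divisible by $4$, and cannot cancel the leading term of $|\eta|^2$. So $\eta$ has degree $1$, and $K\xi=-L_F\eta$ has degree at most $2$. The higher components of $\xi$ then take values in $W\cap\ker K$, which is zero by controllability.

In both cases, (4) now shows that $|\eta|^2$ has degree at most $4$, so $\eta$ is linear in $v$. Take $\xi(\cdot,0)$ as configuration coordinates $x$, with conjugate momenta $p$. Then $\xi=x+\xi_2(x,p)$, with $\xi_2$ quadratic in $p$.

By (4), $\{\xi^i,\eta^j\}=\delta^{ij}$ and $\{\xi^i,\xi^j\}=0$. The first relation at $p=0$ gives $\eta=p$, and then it gives $\partial\xi_2/\partial x=0$. The second says that $\partial\xi_2/\partial p$ is symmetric, so $\xi_2=\varphi'(p)$ for a cubic form $\varphi$. Now (7) and the quartic part of $H$ give (5), and (4) gives (6). Finally, $\varphi$ is unique because $\Psi$ is. ∎

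### 4.3 Curvature and unobserved dynamics

The metric constructed in Theorem 2 has negative curvature and breaks down at a finite distance. The next result explains both features. It needs neither (LR) nor observability.

**Theorem 3.** *Consider a Lagrangian system with linear response and with $(K,B)$ controllable. Assume that the $\tau_r$ are closed near $x_0$, which is automatic if $(C,K)$ is observable. Let $k$ be the rank of the observability matrix of $(C,K)$.*

*(i) If the Ricci curvature of $M$ is nonnegative near $x_0$, there are local coordinates $(\bar x,x')\in\mathbb R^k\times\mathbb R^{n-k}$ in which*

$$
\mathcal L=\tfrac12|\dot{\bar x}|^2-\tfrac12\bar x^T\bar K\bar x+\mathcal L'(x',\dot x'),\qquad \tau_r=\bar b_r^Td\bar x+\tau_r',\qquad h=\bar C\bar x. \tag{8}
$$

*Here $\bar K,\bar b_r,\bar C$ are constant, and the one-forms $\tau'_r$ involve only $x'$.*

*(ii) If $Q$ is connected, the system is real analytic and $M$ is complete, then $Q$ is a Riemannian product $\mathbb R^k\times Q'$ on which (8) holds globally.*

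*In both cases, the system is mechanically linear if $k=n$.*

*Proof.* The assertion about the observable case follows from Lemmas 1 and 2.

Let $\mathcal O$ be the real span of all $L_F^jh_\ell$. By (3), it is finite-dimensional and each $L_{G_r}$ maps it to the constants. By (2), $F$ and the $G_r$ preserve $\omega$, so they act as derivations of the Poisson bracket. The span of the brackets $\{f,f'\}$, with $f,f'\in\mathcal O$, is therefore invariant under $L_F$ and annihilated by all $L_{G_r}$.

Consequently this span is annihilated by all $\operatorname{ad}_F^jG_r$. These vector fields span the tangent space near $0$, so all the brackets $\{f,f'\}$ are constant. In case (ii), all these identities extend to $TQ$ by analyticity.

Let $f\in\mathcal O$ depend on $x$ only, and put $Y=\operatorname{grad}f$. Then $L_Ff=p(Y)$, and $|Y|^2=\{f,L_Ff\}$ is constant. The function

$$
\{\{H,p(Y)\},p(Y)\}=-\{L_F^2f,L_Ff\}
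$$

is constant as well. On polynomials in $p$, regarded as symmetric contravariant tensors, $\{\cdot,p(Y)\}$ acts as the Lie derivative $L_Y$. Taking the part of degree $2$ gives

$$
L_Y^2M^{-1}=0. \tag{9}
$$

We claim that $\nabla df=0$.

In case (i), let $S=\nabla Y$, and identify tensors by means of the metric. We have $L_YM^{-1}=-2S$ and $L_Y^2M^{-1}=-2(\nabla_YS-2S^2)$. Thus (9) gives $L_Y\operatorname{tr}S=2|S|^2$. Bochner's formula [13] reads

$$
\tfrac12\Delta|Y|^2=|S|^2+L_Y\operatorname{tr}S+\operatorname{Ric}(Y,Y).
$$

Since $|Y|$ is constant, it yields

$$
\operatorname{Ric}(Y,Y)=-3\,|\nabla df|^2, \tag{10}
$$

and the claim follows.

In case (ii), $Y$ has constant length on a complete manifold, so its flow $\phi_t$ exists for all $t$. By (9), $\phi_t^*M^{-1}=M^{-1}+tL_YM^{-1}$. This tensor is positive definite for every real $t$. Hence $L_YM^{-1}=0$, which again gives $\nabla df=0$.

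By (1), the function $L_F^2f=L_ef\in\mathcal O$ again depends on $x$ only. By induction, the span $\mathcal O^+$ of all $L_F^{2j}h_\ell$ consists of functions on $Q$ with parallel gradients. By (3), it has dimension $k$, and $f\mapsto df(x_0)$ is injective on it.

Choose a basis $\bar x^1,\dots,\bar x^k$ of $\mathcal O^+$ with orthonormal gradients $Y_i$. Being parallel, the $Y_i$ are commuting Killing fields. Their flows identify $Q$ isometrically with $\mathbb R^k\times Q'$, where $Q'=\{\bar x=0\}$. This identification is local in case (i) and global in case (ii).

The functions $h_\ell$ and $\partial V/\partial\bar x^i=-L_e\bar x^i$ belong to $\mathcal O^+$, so they are linear in $\bar x$. Finally, $\tau_r(Y_i)=L_{G_r}L_F\bar x^i$ is constant and $d\tau_r=0$, so $L_{Y_i}\tau_r=0$. This proves (8). ∎

### 4.4 Consequences for linearization

First, linear and decoupled behaviour does not imply solvability of the MIOLD-problem, as soon as (MR2) is a nonempty condition.

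**Corollary 1.** *For every $(\nu_1,\dots,\nu_m)\ne(1,\dots,1)$, there is a system (MSO) with $n=\sum\nu_\ell$ that satisfies $y_\ell^{(2\nu_\ell)}=u_\ell$ for $1\le\ell\le m$, and for which the MIOLD-problem is not solvable at $x_0$.*

*Proof.* Let $\Lambda$ consist of these chains of integrators. Both $B$ and $C$ have rank $m<n$. If $m=n-1$, then $CB$ is singular, so $\theta a=0$. By Theorem 1, some system with linear approximation $\Lambda$ has linear response and is not mechanically linear.

For this system, the components of $\xi$ are the functions $L_F^{2j}h_\ell$ with $j<\nu_\ell$. Invertible feedback changes neither these functions nor the relative degrees. If the MIOLD-problem were solvable, these functions would be the configuration coordinates $\tilde x_\ell^{j+1}$, contrary to Lemma 1(ii). ∎

The two properties become equivalent if the closed loop is also required to be Lagrangian with a nondegenerate minimum of energy.

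**Corollary 2.** *Let (MSO) have $m$ outputs and a relative half-degree with $\sum\nu_\ell=n$ at the equilibrium $x_0$. The MIOLD-problem is solvable at $x_0$ if and only if some mechanical feedback produces a Lagrangian system that has linear response and whose potential has a nondegenerate minimum at $x_0$.*

*Proof.* If the problem is solvable, we obtain a controllable system $\ddot{\tilde x}=\tilde A\tilde x+\tilde B\tilde u$ with linear outputs. Its coordinates $L_e^qh_\ell$ vanish at $x_0$. A further linear position feedback makes the eigenvalues of $\tilde A$ distinct and negative. In a basis of eigenvectors, the closed loop is Lagrangian with $M=I$ and $K>0$.

Conversely, mechanical feedback preserves the relative half-degree [1]. The matrices $(A,B,C)$ of the closed loop therefore have a vector relative degree with sum $n$, so its linear approximation is minimal. By Theorem 2, the closed loop is mechanically linear. Hence it satisfies (MR2), and the MIOLD-problem is solvable. ∎

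Finally, for Lagrangian systems we can say exactly when the two kinds of state-space linearization compared in [8] coincide.

**Corollary 3.** *Let $K$ be symmetric and $(K,B)$ controllable. The following are equivalent.*

*(a) Every Lagrangian system without outputs that has approximation $(K,B)$, and is linearizable by a local diffeomorphism of $TQ$ fixing $0$, is linearizable by a change of configuration coordinates.*

*(b) $a^TKa\ne0$ for every nonzero $a\in\ker B^T$.*

*Proof.* If (b) fails, Theorem 2 with $C=B^T$ gives a linearizable system with nonzero curvature, so (a) fails.

Assume (b), and normalize a linearizing map $\Psi$ by $D\Psi(0)=I$. Since $R$ reverses $F$ and all $G_r$, the map $R\circ\Psi\circ R$ transforms the system into $\Lambda$ as well. The two maps agree at the states reached from $0$ by small controls, and these states fill a neighbourhood of $0$. Thus Lemma 2 applies, and $h=B^T\xi$ depends on $x$ only. With this output, the system has linear response and the minimal approximation $(K,B,B^T)$. Theorem 2 gives (a). ∎

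## 5 Examples

### 5.1 Example 1, continued

Here

$$
K=\begin{pmatrix}0&1&0\\1&0&1\\0&1&0\end{pmatrix},\qquad B=\begin{pmatrix}0\\0\\1\end{pmatrix},\qquad C=\begin{pmatrix}1&0&0\end{pmatrix}.
$$

The hidden subspace is the $x_2$-axis, on which the stiffness vanishes. By Proposition 1, the Lagrangian systems with this approximation and linear response form exactly the one-parameter family given by $\varphi=c\,p_2^3/6$. The linear system corresponds to $c=0$, and Example 1 to $c=1$. The example also shows that the requirement of a minimum cannot be removed from Corollary 2.

### 5.2 A cart with two pendulums

Consider a cart carrying two pendulums with masses $m_1,m_2$ and different lengths $l_1,l_2$. The control is a force on the cart, and the output is the position of the cart. At each of the four vertical equilibria, the linear model is minimal.

The subspace $W$ consists of the displacements that leave the cart fixed. On it, the stiffness is $\operatorname{diag}(\pm m_1gl_1,\pm m_2gl_2)$, where $g$ is the gravitational acceleration and the plus sign corresponds to a hanging pendulum.

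By Theorem 2, the linear model is L-rigid when both pendulums hang, and also when both are upright. When one hangs and the other is upright, the linear model has exactly the same response to small inputs as a Lagrangian system with a curved metric.

### 5.3 A Euclidean system with nonpotential forces

On Euclidean $\mathbb R^4$, consider

$$
\ddot x_1=x_3,\qquad \ddot x_2=x_4-4x_1x_3,\qquad \ddot x_3=u_1,\qquad \ddot x_4=-2x_3^2+2x_1u_1+u_2,
$$

with $y_1=x_1$ and $y_2=x_2+x_1^2$. We find

$$
\ddot y_2=x_4-2x_1x_3+2\dot x_1^2,\qquad y_2^{(3)}=\dot x_4+2\dot x_1x_3-2x_1\dot x_3,
$$

and then $y_1^{(4)}=u_1$ and $y_2^{(4)}=u_2$.

The metric is flat and complete, the data are polynomial, and the linear approximation is minimal. Yet $\nabla dh_2\ne0$, so the system is not mechanically linear. Thus the observable case of Theorem 3 does not extend to nonpotential uncontrolled forces.

## 6 Conclusions

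For minimal linear approximations, we have determined when linear response forces a mechanical system to be linear in configuration coordinates. In general this happens only in the cases (R1)–(R3). For Lagrangian systems it happens exactly when the stiffness is definite on the hidden subspace. When that condition fails, a hidden nonlinearity still requires some negative Ricci curvature and, for analytic systems, an incomplete metric.

Proposition 1 lists all Lagrangian systems with linear response only under its additional assumptions. We do not know whether the family (6) is exhaustive for every indefinite hidden stiffness. We also do not know whether closedness of the control forces is needed in the unobservable case of Theorem 3.

## 7 Appendix

We write $\Lambda$ as $\dot\zeta=\mathcal A\zeta+\mathcal Bu$, $y=\mathcal C\zeta$, with $\zeta=(\xi,\eta)$. This first-order system is controllable exactly when $(A,B)$ is, and observable exactly when $(C,A)$ is.

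### Proof of Lemma 1

(i) Choose smooth controls $u^1,\dots,u^{2n}$ on $[0,t_*/2]$ that steer $\Lambda$ from $0$ to the standard basis vectors. Let $E(c)$ be the state of (MSO) reached from $0$ under the control $\sum c_iu^i$. Then $E$ is smooth near $0$, with $E(0)=0$ and $DE(0)=I$. Put $\Psi=E^{-1}$.

Extend these controls by a small constant value $u$. By linear response, (MSO) started at a small $z$ and $\Lambda$ started at $\Psi(z)$ give the same output under $u$. Differentiating in time gives $h=\mathcal C\Psi$ and

$$
L_{F+Gu}^jh=\mathcal C\mathcal A^j\Psi+\mathcal C\mathcal A^{j-1}\mathcal Bu,\qquad j\ge1 .
$$

Setting $u=0$ gives the first two identities of (3). Moreover, $L^j_{F+Gu}h-L_F^jh$ is constant in $z$, so $L_{F+Gu}^{j+1}h=L_{F+Gu}L_F^jh$. Comparing the coefficients of $u$ gives $L_GL_F^jh=\mathcal C\mathcal A^j\mathcal B$.

(ii) By (i), both $L_F\Psi-\mathcal A\Psi$ and $L_G\Psi-\mathcal B$ are annihilated by all $\mathcal C\mathcal A^j$. By observability they vanish, so $\Psi$ transforms (MSO) into $\Lambda$.

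Any transformation with this property satisfies (3). By observability, (3) expresses $\xi$ linearly through the $L_F^{2j}h$, and $\eta$ through the $L_F^{2j+1}h$. This proves uniqueness, polynomiality and parity.

Finally, $\eta=L_F\xi$. Hence $\Psi$ has the form $(\phi(x),D\phi(x)v)$ exactly when $\xi$ does not depend on $v$. ∎

### Proof of Lemma 2

We work with germs at $0$ in the coordinates $\zeta$. In them, $F=\mathcal A\zeta$ and $G_r=(0,b_r)$. By controllability, the constant vector fields $X_r(t)=e^{t\mathcal A}G_r$ span $\mathbb R^{2n}$.

*Step 1: $\omega$ has polynomial coefficients.* The form $L_{G_r}\omega=-d\tau_r$ is pulled back from $Q$, and $G_r$ is vertical. Hence $L_{G_r}^2\omega=0$. The flow of $F$ preserves $\omega$, so $L^2_{X_r(t)}\omega=0$ for all $t$. Choose a basis among the $X_r(t)$. The coefficients of $\omega$ are affine in each of the corresponding linear coordinates, so they are polynomials.

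Write $\omega=\omega_0+\omega_1+\cdots$, where $\omega_d$ has coefficients homogeneous of degree $d$ in $\zeta$. Since $D\Psi(0)=I$ and $M(0)=I$, we have $\omega_0=\sum d\xi^i\wedge d\eta^i$. Each $\omega_d$ is closed, is invariant under $e^{t\mathcal A}$, and satisfies $R^*\omega_d=-\omega_d$.

Suppose that $\omega\ne\omega_0$. Let $\Omega=\omega_d$ be the first nonzero term with $d\ge1$, and put $\mathcal V=\{0\}\times\mathbb R^n$. Every $Z\in\mathcal V$ is the value at $0$ of a vertical vector field on $TQ$, and such a field lies in the kernel of $L_{G_r}\omega$. Taking the terms of degree $d-1$ gives

$$
i_ZL_{G_r}\Omega=0\qquad\text{for all }Z\in\mathcal V. \tag{11}
$$

*Step 2: $d=1$.* Transporting (11) by the flow shows that $e^{t\mathcal A}\mathcal V$ lies in the kernel of $L_{X_r(t)}\Omega$. Constant vector fields commute, so the kernel of $L_{X_s(t')}L_{X_r(t)}\Omega$ contains $e^{t\mathcal A}\mathcal V+e^{t'\mathcal A}\mathcal V$.

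The upper right block of $e^{t\mathcal A}$ is $tI+O(t^3)$. Hence this sum is $\mathbb R^{2n}$ whenever $t-t'$ is small and nonzero. Thus $L_{X_s(t')}L_{X_r(t)}\Omega=0$ for such $t,t'$, and by analyticity for all $t,t'$. All second derivatives of the coefficients of $\Omega$ therefore vanish, so $d=1$.

*Step 3: resonances.* Define the nonzero trilinear form $\Theta(X,Y,Z)=(L_X\Omega)(Y,Z)$. It is skew in its last two arguments, and its cyclic sum vanishes because $d\Omega=0$. It also satisfies

$$
\Theta(\mathcal AX,Y,Z)+\Theta(X,\mathcal AY,Z)+\Theta(X,Y,\mathcal AZ)=0. \tag{12}
$$

For $a\in\mathbb R^n$, write $a^\xi=(a,0)$ and $a^\eta=(0,a)$. Then $\mathcal Aa^\eta=a^\xi$ and $\mathcal Aa^\xi=(Aa)^\eta$. Since $R^*\Omega=-\Omega$, the form $\Theta$ vanishes on such arguments unless an odd number of them are of type $\eta$. Put

$$
\kappa(a_1,a_2,a_3)=\Theta(a_1^\eta,a_2^\eta,a_3^\eta),
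$$

and let $c_i$ be the value of $\Theta$ on the lifts of $a_1,a_2,a_3$ in which only the $i$-th is of type $\eta$.

The matrix $A=-K$ is symmetric, so it suffices to consider eigenvectors, $Aa_i=\lambda_ia_i$. Applying (12) with two arguments of type $\eta$, and then with none, gives

$$
\lambda_1\kappa+c_2+c_3=\lambda_2\kappa+c_1+c_3=\lambda_3\kappa+c_1+c_2=0,\qquad \sum_i\lambda_ic_i=0 .
$$

The first three equations give $2c_1=(\lambda_1-\lambda_2-\lambda_3)\kappa$, and similarly for $c_2$ and $c_3$. Hence $\kappa$ is not identically zero. Whenever $\kappa(a_1,a_2,a_3)\ne0$, the last equation gives

$$
(\lambda_3-\lambda_1-\lambda_2)^2=4\lambda_1\lambda_2 .
$$

This relation is symmetric in the three indices. It implies that no two of the $\lambda_i$ have opposite signs, and that the largest of the numbers $\mu_i=\sqrt{|\lambda_i|}$ is the sum of the other two.

*Step 4: the highest resonance cannot occur.* Let $E_\lambda$ denote the eigenspaces of $A$. Consider the triples of eigenvalues, repetitions allowed, such that $\kappa$ is nonzero on the product of their eigenspaces taken in some order. Choose one with $\mu_1+\mu_2+\mu_3$ maximal, and number it so that $\mu_3=\mu_1+\mu_2$.

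Suppose that $\kappa(E_\lambda,E_{\lambda_2},E_{\lambda_3})\ne0$. By Step 3, $\sqrt{|\lambda|}=\mu_3\pm\mu_2\ge\mu_1$, so maximality gives $|\lambda|=|\lambda_1|$. If this number is nonzero, then $\lambda_3\ne0$, and both $\lambda$ and $\lambda_1$ have the sign of $\lambda_3$. In all cases, $\lambda=\lambda_1$.

Let $\Pi$ be the orthogonal projection onto $E_{\lambda_1}$. For $a_2\in E_{\lambda_2}$ and $a_3\in E_{\lambda_3}$, the preceding paragraph and (11) give

$$
\kappa(\Pi b_r,a_2,a_3)=\kappa(b_r,a_2,a_3)=0 .
$$

By controllability, the vectors $\Pi b_r$ span $E_{\lambda_1}$. Thus $\kappa(E_{\lambda_1},E_{\lambda_2},E_{\lambda_3})=0$. Exchanging the indices $1$ and $2$ gives $\kappa(E_{\lambda_2},E_{\lambda_1},E_{\lambda_3})=0$. By skew-symmetry and the cyclic identity, $\kappa$ vanishes on these three spaces in every order. This contradicts the choice of the triple.

Therefore $\omega=\omega_0$. The other two identities of (4) follow from $dH=i_F\omega_0$ and $\tau_r=-i_{G_r}\omega_0$. ∎

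## References

[1] M. Nowicki, W. Respondek, Input-output linearization and decoupling of mechanical control systems, *Int. J. Robust Nonlinear Control* 34(13), 2024; arXiv:2309.02872.

[2] H. J. Sussmann, Existence and uniqueness of minimal realizations of nonlinear systems, *Math. Systems Theory* 10, 1977.

[3] A. J. van der Schaft, *System Theoretic Descriptions of Physical Systems*, CWI Tract 3, Amsterdam, 1984.

[4] A. J. van der Schaft, Linearization of Hamiltonian and gradient systems, *IMA J. Math. Control Inform.* 1, 1984.

[5] J. Cortés, A. J. van der Schaft, P. E. Crouch, Characterization of gradient control systems, *SIAM J. Control Optim.* 44, 2005; arXiv:math/0303371.

[6] S. Ricardo, W. Respondek, When is a control system mechanical?, *J. Geom. Mech.* 2, 2010.

[7] W. Respondek, S. Ricardo, Equivariants of mechanical control systems, *SIAM J. Control Optim.* 51, 2013.

[8] W. Respondek, S. Ricardo, On linearization of mechanical control systems, *IFAC Proceedings Volumes* 45(19), 2012.

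[9] M. Nowicki, W. Respondek, Mechanical state-space linearization of mechanical control systems and symmetric product of vector fields, *IFAC-PapersOnLine* 54(19), 2021.

[10] M. Nowicki, W. Respondek, Mechanical feedback linearization of single-input mechanical control systems, *IEEE Trans. Automat. Control* 68, 2023; arXiv:2301.00087.

[11] M. Nowicki, W. Respondek, Mechanical linearization of mechanical control systems without controllability assumption, *Automatica* 155, 2023.

[12] F. Bullo, A. D. Lewis, *Geometric Control of Mechanical Systems*, Springer, 2005.

[13] P. Petersen, *Riemannian Geometry*, 3rd ed., Springer, 2016.
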